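# On Signings and the Hereditary Consistency of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signing guarantees that a logic program has a stable model, and the guarantee survives the deletion of clauses and body literals. Call a program *hereditarily consistent* if every program obtained by such deletions has a stable model. We prove that hereditary consistency of countable ground programs is $\Pi^1_2$-complete. Hardness holds for programs whose dependency graph is acyclic and whose bodies consist of one negative literal. The same construction shows that kernel-perfectness of countable acyclic digraphs is $\Pi^1_2$-complete. Consequently, hereditary consistency is not characterized by the existence of a signing, a level mapping, or any other countable certificate subject to a $\Pi^1_1$ test. The proof uses Borel determinacy to locate an inconsistency on a single branch of a binary tree.

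## 1 Introduction

Several structural conditions ensure that a program has a two-valued model. Kunen (1989) obtained two-valued models of the completion from a signing. Dung (1992) and Turner (1993) obtained stable models. Maher (2021) proves these results over a floor of unsigned predicates, and uses signings to simplify the computation of the well-founded semantics. Fages (1994) showed that the weaker condition of order-consistency suffices for a stable model. For finite programs, Papadimitriou and Yannakakis (1997) found the exact condition on the dependency graph: no cycle may contain an odd number of negations.

For infinite ground programs that condition is insufficient, as the paradox of Yablo (1993) shows. The search for a replacement has mostly been conducted in terms of kernels of digraphs and semantic paradoxes (Richardson 1953; Rabern et al. 2013; Beringer and Schindler 2017; Walicki 2019). Dyrkolbotn and Walicki (2026) show that digraphs with countably many ends are kernel-perfect if they exclude odd cycles and a parity version of Yablo's pattern. A recent note (arXiv:2612.14981) constructs a countable acyclic digraph that supports a paradox but has no finitary Yablo minor. These two papers are the closest to ours. The second rules out one proposed list of obstructions, which leaves room for a characterization by a more general kind of signing or level mapping.

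We show that there is no such characterization. The sufficient conditions above are all preserved when clauses and literals are deleted. The weakest sufficient condition with this property is hereditary consistency. We prove that it is $\Pi^1_2$-complete for countable ground programs, even those with acyclic dependency graphs. In contrast, the existence of a stable model is $\Sigma^1_1$-complete (Marek et al. 1994), and signings, local stratification and order-consistency are all $\Sigma^1_2$ conditions.

The use of projective complexity to rule out a characterization follows Marcone (1995) and Todorčević and Vidnyánszky (2021). The game in Section 4 is a form of the emptiness game for tree automata (Gurevich and Harrington 1982). Our result concerns deletions from a given program. It does not determine the complexity of the related class of graphs on which *every* choice of clauses is consistent.

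Section 2 collects definitions and the results we cite. Section 3 constructs a family of graphs and reformulates the existence of their kernels as a transfinite approximation. Section 4 handles the limit stages of that approximation, and Section 5 proves the theorems.

## 2 Preliminaries

### 2.1 Syntax and structure of logic programs

A *program* is a countable set of ground clauses
$$a \;\text{:-}\; b_1,\dots,b_m,\ not\ c_1,\dots,not\ c_n .$$
Its *dependency graph* has a positive edge from $a$ to each $b_i$ and a negative edge from $a$ to each $c_j$. A *signing* maps atoms to $\{-1,+1\}$ so that positive edges preserve the sign and negative edges reverse it.

A *thinning* of a program is obtained by deleting any set of clauses, and any set of literals from the remaining bodies. For a countable digraph $G$, the program $P_G$ has a clause $a \;\text{:-}\; not\ b$ for each edge $a\to b$.

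### 2.2 Semantics of logic programs

We use stable models (Gelfond and Lifschitz 1988). A program is *hereditarily consistent* if all its thinnings have stable models. It is *super-coherent* if it has a stable model after the addition of any set of facts (Alviano et al. 2014).

Each vertex of a digraph has an *equation*: its value is 1 iff none of its out-neighbours has value 1. A *kernel* is the set of vertices with value 1 in a solution of all the equations. A digraph is *kernel-perfect* if all its induced subgraphs have kernels.

The stable models of $P_G$ are the complements of the kernels of $G$ (Dimopoulos and Torres 1996). Deleting a clause deletes an edge. Making an atom a fact has the effect of deleting its vertex. This gives the following.

**Proposition 1.** *$P_G$ is hereditarily consistent iff every subgraph of $G$ has a kernel. $P_G$ is super-coherent iff $G$ is kernel-perfect.*

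We will also use the following consequence of compactness. An acyclic system of Boolean equations, each mentioning finitely many variables, has a solution for any values of its inputs.

### 2.3 Descriptive set theory

Programs and graphs are coded as elements of $2^\omega$. For a tree $T$ on $2\times\omega$ and $y\in2^\omega$, let $T_y=\{f : (y{\restriction}|f|,f)\in T\}$. We cite three results (Kechris 1995; Moschovakis 2009).

* **Normal form.** Every $\Sigma^1_2$ subset of $2^\omega$ has the form $\{a : T^a_y \text{ is well-founded for some } y\}$, with $a\mapsto T^a$ continuous. For a lightface $\Sigma^1_2$ set of integers, the trees can be taken uniformly computable.
* **Boundedness.** A well-founded Borel relation on a standard Borel space has countable rank.
* **Determinacy** (Martin 1975). In a game of length $\omega$ with countably many moves and a Borel winning condition, one player has a winning strategy.

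## 3 A family of graphs and an alternative formulation of their kernels

### 3.1 The graphs

A *position* is a finite binary string, and an *end* is an infinite one. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of $\tau$. The *cone* of $\tau$ is the set of positions extending $\tau$, including $\tau$. An end *meets* a set of positions if one of its prefixes is in the set. A *branch* of a tree of positions is an end all of whose sufficiently long prefixes are in the tree.

A *node* is a finite sequence $z=(u_1,\dots,u_k)$ of nonempty positions with $u_1\sqsubset\dots\sqsubset u_k$. Its *top* is $u_k$, or the empty string if $k=0$. The *players* of $z$ are the positions $u$ that properly extend its top. Each player gives a *child* $zu$.

Fix a tree $T$ on $2\times\omega$. We define the *checked* nodes by recursion. A *base* is a node that is empty or checked. Write a nonempty node as $w=zv_1\cdots v_k$, where $z$ is its longest proper initial segment that is a base. Then $w$ is checked iff there is no $f\in\omega^k$ such that
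$$(v_k{\restriction}k,\,f)\in T\quad\text{and}\quad f(i)\le|v_{i+1}|\ \text{ for all } i<k .$$

The graph $G_T$ has a *cell* for each nonempty node $w=zu$. The vertices and edges of the cell are as follows.

| Vertex | Range | Out-neighbours |
|---|---|---|
| $p(w)$ | | $c(w,u)$ |
| $c(w,\tau)$ | $\tau\sqsupseteq u$ | $\bar c(w,\tau)$; also $g(w,\tau)$ if $\tau\ne u$, and $e(w)$ if $\tau=u$ and $w$ is checked |
| $\bar c(w,\tau)$ | $\tau\sqsupseteq u$ | $c(w,\tau0)$, $c(w,\tau1)$; also $p(z\tau)$ if $\tau\neq u$ |
| $g(w,\tau)$ | $\tau\sqsupset u$ | $g'(w,\tau)$, $g''(w,\tau)$ |
| $g'(w,\tau)$ | $\tau\sqsupset u$ | $p(w\tau)$ |
| $g''(w,\tau)$ | $\tau\sqsupset u$ | $p(w\sigma)$ for $u\sqsubset\sigma\sqsubset\tau$ |
| $e(w)$ | | all $g(w,\tau)$ if $w$ is checked, and none otherwise |

We call $p(w)$ the *port* of the cell. The vertices $p(w)$ and $e(w)$ lie at position $u$, and the others lie at position $\tau$. Only finitely many vertices lie at each position.

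Each cell is acyclic, and an edge that leaves a cell enters a cell with a longer top. Hence $G_T$ is acyclic. Only the vertices $e(w)$ can have infinite out-degree. The map $T\mapsto G_T$ is computable.

In a labelling of the vertices by 0 and 1, the *output* of a node $z$ is the function that gives each player $u$ the value of $p(zu)$. The intended reading is that a player has value 1 iff no later player has value 1 within a certain window. The window closes at the second player of its child that has value 1.

### 3.2 Windows

Fix a subgraph $H$ of $G_T$. We may assume it contains all vertices, since isolated vertices do not affect the existence of a kernel. From now on, edges and equations are those of $H$.

The equations of the cell $w=zu$ have two inputs: the output $x$ of $w$ and the output $t$ of $z$. The values of $g',g'',g,e$ are determined by $x$. We use the following terms.

* A position $\tau\sqsupseteq u$ is *open* if $c(w,\tau)$ has no edge to a vertex $g(w,\tau)$ or $e(w)$ with value 1.
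* The *window* $W(x)$ is the tree of those $\tau$ such that the path $p(w),c(w,u),\bar c(w,u),\dots,c(w,\tau)$ is present and all positions from $u$ to $\tau$ are open.
* A position $\tau$ is a *hit* if the edge $c(w,\tau)\to\bar c(w,\tau)$ is absent, or if the edge $\bar c(w,\tau)\to p(z\tau)$ is present and $t(\tau)=1$.
* A set of positions is *clear* if it contains no hit.

Let $W^\circ(x)$ be the window obtained by ignoring $e(w)$. Whether $\tau\in W^\circ(x)$ depends only on the values of $x$ at prefixes of $\tau$. The window $W(x)$ is either $W^\circ(x)$ or empty, and it is $W^\circ(x)$ if $w$ is unchecked.

**Lemma 2.** *Given $x$ and $t$, the cell has a solution with port value 1 iff $W(x)$ is clear. It has a solution with port value 0 iff $W(x)$ is infinite or not clear.*

*Proof.* Eliminate the vertices $\bar c$. Then $c(w,\tau)=1$ iff $\tau$ is open and either $\tau$ is a hit or some successor $c(w,\tau i)$, reached by present edges, has value 1. This system is monotone. In its least solution the port has value 0 iff the window contains a hit. In its greatest solution the port has value 0 iff the window contains a hit or a branch. ∎

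**Proposition 3.** *If $T_y$ is well-founded, then the subgraph induced by the vertices whose positions are prefixes of $y$ has no kernel.*

*Proof.* Consider only nodes and players that lie along $y$. Every infinite chain of successive children contains infinitely many checked nodes. Otherwise, let $v_1,v_2,\dots$ be the players after its last base. Then $T_y$ contains arbitrarily long sequences bounded by $|v_1|,|v_2|,\dots$, and König's lemma gives an infinite path in $T_y$. So the relation "is an unchecked child of" is well-founded.

Suppose there is a kernel. If $w=zu$ has two players with value 1, let $d(w)$ be the length of the second. The window of $w$ then consists of the prefixes $\tau$ of $y$ with $|u|\le|\tau|<d(w)$. If $w$ is checked and does not have two such players, its window is empty.

We show by well-founded induction that every node $z$ has infinitely many players with value 1. If $z$ has only finitely many, take a player $u$ beyond them. The window of $zu$ is finite, by the induction hypothesis if $zu$ is unchecked and by the preceding paragraph if it is checked. It is also clear. So $u$ has value 1, a contradiction.

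Thus $d$ is defined at every node. If $u$ is the first player of $z$ with value 1, the window of $zu$ is clear, so $d(z)\ge d(zu)>|u|$. Iterating from the empty node gives a non-increasing sequence of values of $d$ that exceed lengths tending to infinity. This is impossible. ∎

### 3.3 Approximate solutions

For bookkeeping, add to each checked cell $w$ a variable $a(w,\tau)$ at each position $\tau$ in the cone of its top. Its equation says that it is 1 iff $e(w)$ has an out-neighbour with value 1 in the cone of $\tau$. No other equation mentions it.

Let $\xi$ label the cells of all proper extensions of a node $z$. By recursion on the ordinal $\alpha$, call $\xi$ an *$\alpha$-solution* of $z$ if, for every $\beta<\alpha$ and every finite set $J$ of variables, there is a labelling $\eta$ such that:

* $\eta$ has the same output at $z$ as $\xi$, and agrees with $\xi$ on $J$;
* $\eta$ satisfies the equations of all the cells $zu$;
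* $\eta$ restricts to a $\beta$-solution of each child $zu$.

Let $S^\alpha_z$ be the set of outputs of $\alpha$-solutions of $z$. These sets decrease as $\alpha$ increases.

Given $t$, a value is *$\alpha$-justified* for $w$ if, for every $\beta<\alpha$, some $x\in S^\beta_w$ permits that port value according to Lemma 2.

**Lemma 4.** *We have $b\in S^\alpha_z$ iff, for every player $u$, the value $b(u)$ is $\alpha$-justified for $zu$ given $b$.*

*Proof.* Necessity follows from the definition. For sufficiency, let $\beta<\alpha$. For each $u$, choose a $\beta$-solution of $zu$ and a solution of the cell $zu$ with port value $b(u)$. Together they form a labelling $\eta^\beta$ with output $b$. If $\alpha=\beta+1$, then $\eta^\beta$ is an $\alpha$-solution. If $\alpha$ is a limit, any cluster point of the $\eta^\beta$, as $\beta$ tends to $\alpha$, is an $\alpha$-solution. ∎

**Lemma 5.** *Let $\xi,\xi'$ be $\alpha$-solutions of $z$ that agree at all prefixes of $\tau$. The labelling that follows $\xi'$ on the cone of $\tau$ and $\xi$ elsewhere is an $\alpha$-solution.*

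*Proof.* Use induction on $\alpha$. Given $\beta$ and $J$, enlarge $J$ by the variables at prefixes of $\tau$. Take witnesses $\eta,\eta'$ for $\xi,\xi'$, and combine them in the same way.

Apart from the edges leaving vertices $e(w)$, an edge can enter the cone only at $\tau$, and can leave it only for a prefix of $\tau$. So the equations of the corresponding vertices still hold. The equations for $e$ and $a$ still hold because $\eta$ and $\eta'$ agree on each $a(w,\tau)$. The restrictions to the children are $\beta$-solutions by the induction hypothesis. ∎

**Lemma 6.**

1. *If $S^\alpha_w\ne\emptyset$ for all nodes $w$, then $S^{\alpha+1}_z\neq\emptyset$ for all nodes $z$.*
2. *If $S^\alpha_w\neq\emptyset$ for all checked $w$, then $S^\alpha_z\ne\emptyset$ for all nodes $z$.*
3. *If the empty node has an $\alpha$-solution for every countable $\alpha$, then $H$ has a kernel.*

*Proof.* (1) Fix an output in $S^\alpha_{zu}$ for each child. This determines $g',g'',g,e,a$ in the cells $zu$. The remaining equations of those cells have a solution by compactness. Apply Lemma 4.

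(2) Consider the proper extensions $w$ of $z$ with no checked node strictly between $z$ and $w$. Fix an output in $S^\alpha_w$ for each checked one. As in (1), the cells of all these extensions have a common solution. By Lemma 4 and induction on $\beta\le\alpha$, the outputs of $z$ and of the unchecked extensions lie in their respective sets $S^\beta$.

(3) A *partial solution of height $k$* labels the cells of nodes of length at most $k$ and the ports of nodes of length $k+1$, and satisfies the equations of those cells. Extension of partial solutions is a Borel relation. If $H$ has no kernel, this relation is well-founded, so it has countable rank. By Lemma 4 and induction on $\alpha$, a partial solution of height $k$ has rank at least $\alpha$ whenever every node $z$ of length $k$ has its output in $S^\alpha_z$. Taking $k=0$ and $\alpha$ large gives a contradiction. ∎

## 4 Limit stages

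Throughout this section, $\lambda$ is a countable limit ordinal such that $S^\alpha_z\neq\emptyset$ for all $z$ and all $\alpha<\lambda$. Fix a sequence $\alpha_0<\alpha_1<\cdots$ cofinal in $\lambda$.

For a nonempty node $w$ and $\alpha\le\lambda$, define a Borel set $E^\alpha_w$ of ends through the top of $w$. If $w$ is checked, it contains all such ends. If $w$ is unchecked, let $E^0_w=\emptyset$, take unions at limits, and let
$$E^{\alpha+1}_w=\{y : y\in E^\alpha_{wu}\text{ for infinitely many }u\}.$$
These sets increase with $\alpha$. Informally, they contain the ends along which a window can be forced to close.

### 4.1 Policies

Call $w$ *idle* if every $S^\beta_w$ with $\beta<\lambda$ contains an output with an infinite window, or every one contains an output with an empty window. An idle node has a fixed value that is $\lambda$-justified for all $t$. If $w$ is not idle, there is $\gamma<\lambda$ such that all windows of outputs in $S^\gamma_w$ are finite and nonempty.

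Let $w$ be non-idle. A *policy of rank $\alpha$* for $w$ consists of a tree $\Theta$ of positions, rooted at the top of $w$, and a finite subset $V_\tau$ of the cone of each $\tau\in\Theta$. The following must hold for all $t$.

* **(P1)** If $\Theta$ contains a hit, then 0 is $\lambda$-justified. If $V_\tau$ contains a hit, then 0 is $\alpha_{|\tau|}$-justified.
* **(P2)** Let $A\subseteq\Theta$ be an antichain of positions of length at least $n$ that is met by every branch of $\Theta$. If $V_\tau$ is clear for all $\tau\in A$, and the part of $\Theta$ outside the cones of $A$ is clear, then 1 is $\alpha_n$-justified.
* **(P3)** If $\Theta$ is clear, and each branch of $\Theta$ in $E^\alpha_w$ contains infinitely many $\tau$ with $V_\tau$ clear, then 1 is $\alpha$-justified.
* **(P4)** Either every branch of $\Theta$ lies in $E^\alpha_w$, or 0 is $\alpha$-justified regardless of $t$.

A policy is *narrow* if the first alternative in (P4) holds, and *wide* otherwise. In the narrow case, (P3) follows from (P2), because a suitable antichain exists for every $n$. So a narrow policy is also a policy of every higher rank up to $\lambda$.

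Let $x$ be an output of a node $z$. Let $x_n\in S^{\alpha_n}_z$ agree with $x$ on positions of length at most $n$. For an antichain $A$ in the cone of the top of $z$, let $x[A]$ follow $x_{|\tau|}$ on the cone of each $\tau\in A$, and follow $x$ elsewhere.

We call $(x,x_n)$ an *approximation* if $x[A]\in S^{\alpha_n}_z$ whenever all positions in $A$ have length at least $n$ and every end through the top of $z$ meets $A$.

**Lemma 7.** *Let $(x,x_n)$ be an approximation for $w$ in which every $W(x_n)$ is finite and nonempty. Put $\Theta=W^\circ(x)$, and let $V_\tau$ be the part of $W(x_{|\tau|})$ in the cone of $\tau$. Then (P1) and (P2) hold. Every non-idle node has such an approximation.*

*Proof.* A position $\tau\in\Theta$ lies in $W(x_n)$ for all $n\ge|\tau|$. This and the definition of $V_\tau$ give (P1). For any antichain $A$,
$$W^\circ(x[A])=(\Theta\setminus\text{cones of }A)\ \cup\bigcup_{\tau\in A\cap\Theta}V_\tau. \tag{1}$$
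Given $A$ as in (P2), let $A'$ consist of the minimal elements of $A\cup\{\tau\notin\Theta:|\tau|\ge n\}$. Then $x[A']\in S^{\alpha_n}_w$, and its window is clear by (1). This proves (P2).

For existence, choose $\alpha_n$-solutions $\xi_n$ of levels high enough that their windows are finite and nonempty. After passing to a subsequence, $\xi_n$ agrees with a limit $\xi$ at all positions of length at most $n$. Let $x_n$ and $x$ be the outputs.

An antichain $A$ met by every end through the top of $w$ is finite. Start with $\xi_M$, where $M$ bounds the lengths in $A$, and insert $\xi_{|\tau|}$ on the cone of each $\tau\in A$. If all lengths in $A$ are at least $n$, Lemma 5 shows that the result is an $\alpha_n$-solution. Its output is $x[A]$. ∎

### 4.2 Combining the policies of the players

The next lemma is the main step. It constructs one output that is realizable along all ends outside a specified Borel set.

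**Lemma 8.** *Let $\alpha\le\lambda$, and suppose every non-idle child of $z$ has a policy of rank $\alpha$. Let*
$$D=\{y : y\in E^\alpha_{zu}\text{ for infinitely many }u\}.$$
*Then $z$ has an approximation $(x,x_n)$ with the following property. If $A$ is an antichain of positions of length at least $n$, and every end in $D$ meets $A$, then $x[A]\in S_z^{\min(\alpha,\alpha_n)}$. Moreover, all $x_n$ can be taken in $S^\gamma_z$ for any prescribed $\gamma<\lambda$.*

*Proof.* We work in the cone of the top of $z$. Write $\Theta_u$, $V_{u,\tau}$ and $E_u$ for the data of the child $zu$. Call a player idle, narrow or wide according to its child. Hits for $u$ depend only on the values of players that properly extend $u$.

**Plans.** Given an output $b$, say that $\tau\in\Theta_u$ *confirms* $u$ if either $b(u)=1$ and $V_{u,\tau}$ is clear, or $b(u)=0$ and $V_{u,\tau}$ is not clear.

A *plan* consists of an output $b$, giving each idle player its fixed value, and a *claim* $C_u$ for each other player. The claim is a subtree of $\Theta_u$ containing $u$. Some of its leaves may be designated as *stops*, and every stop must confirm $u$. In addition:

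* If $b(u)=1$, each position of $C_u$ other than a stop is not a hit, and all its successors in $\Theta_u$ belong to $C_u$.
* If $b(u)=0$, then $C_u$ is a path that is infinite, or ends in a hit, or ends in a stop.

Plans form a compact space. A claim is *live* on an end $y$ if $y$ is not a branch of it, or if infinitely many prefixes of $y$ confirm $u$. Applying (P1) or (P2) at the first confirming positions of length at least $n$, or (P1) at a final hit, gives:

> (∗) If a claim is live on all ends and its stops have length at least $n$, then its value is $\alpha_n$-justified.

Whatever the values of the later players, $u$ has a value with an *exact* claim, meaning one that has no stops and is live on all ends. If $\Theta_u$ contains a hit, take value 0 and a path to it. If some branch contains infinitely many $\tau$ with $V_{u,\tau}$ not clear, take value 0 and that branch. Otherwise take value 1 and $C_u=\Theta_u$.

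A plan is *$n$-good* if:

* all claims are live on all ends;
* all stops have length at least $n$;
* wide players with value 1 and length less than $n$ have no stops.

An $m$-good plan is $n$-good for $n\le m$. Its output lies in $S_z^{\alpha_m}$, by (∗) and Lemma 4.

There is an $n$-good plan for every $n$. Give each non-idle player $u$ of length at least $n$ the claim $\{u\}$, with $u$ as a stop. Its value is then determined by finitely many later values, so compactness gives consistent values. Give exact claims to the finitely many remaining non-idle players, longest first.

**States.** The *state* of a plan at $\tau$ records the following finite information. For every player $u\sqsubseteq\tau$, it records $b(u)$. For non-idle $u$ and $u\sqsubseteq\sigma\sqsubseteq\tau$, it records whether $\sigma$ is in $C_u$, whether it is a stop, and the restriction of $b$ to $V_{u,\sigma}$ when $\sigma\in\Theta_u$.

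If two plans have the same state at $\tau$, we can *splice* them, taking the values and the parts of claims in the cone of $\tau$ from the second, and the rest from the first. The result is a plan. Its states are those of the second plan inside the cone and those of the first outside it. Splicing two $n$-good plans gives an $n$-good plan.

Let $\mathcal K$ be the set of plans $\pi$ such that, for every $n$, some $n$-good plan has the same states as $\pi$ at all positions of length at most $n$. This set is nonempty, compact and closed under splicing. Its members have no stops.

Say that $u$ *fails* on $y$ if $y\in E_u$ and the claim of $u$ is not live on $y$. We make one exception: a wide player with value 0 never fails.

**Repair.** *For $\pi\in\mathcal K$ and $N\in\omega$, some member of $\mathcal K$ has the same values and claims as $\pi$ for players of length at least $N$, and has no shorter player failing on any end.*

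Take $m$-good plans $\pi_m$ converging to $\pi$. We replace the data of the players of length less than $N$, longest first, passing to a subsequence at each step. Idle players keep their values. When a non-idle $u$ is treated, the values of all later players already converge. Choose an exact claim for $u$ relative to their limit values.

Suppose first that its value is 0 or that $u$ is narrow. For each $k$, cut the claim at its first confirming positions of length at least $k$, making these positions stops. The cut claim is finite, by liveness and König's lemma. It depends on finitely many values, so it is valid in all sufficiently late $\pi_m$. Install it in one such plan with $m\geq k$, and make that the $k$-th plan of the new sequence. In the limit, $u$ has the chosen exact claim.

Suppose instead that $u$ is wide and the exact value is 1. Give $u$ an exact claim separately in each $\pi_m$, and pass to a convergent subsequence. If the limit value is 0, then $u$ cannot fail. If it is 1, the limit claim is $\Theta_u$, which is the exact claim chosen above.

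After the last step, the $k$-th plan is $k$-good. The limit is the required member of $\mathcal K$.

**The game.** Builder and Opponent move along the tree of positions, starting at the top of $z$, where the state is empty. At $\tau$, Builder announces states for $\tau0$ and $\tau1$. Together with the state at $\tau$, they must occur at these three positions in some member of $\mathcal K$. Opponent then selects $\tau0$ or $\tau1$.

A strategy for Builder assigns a state to every position. By repeated splicing and compactness, these are the states of a member of $\mathcal K$. Conversely, every member of $\mathcal K$ gives a strategy.

For a Borel set $B$ of ends, let $\Gamma(B,N)$ be the game that Opponent wins iff the resulting end $y$ lies in $B$ and some player of length at least $N$ fails on $y$. This is a Borel condition on the play.

Call a set $F$ of ends *bad* if every member of $\mathcal K$ has a player failing on some end in $F$. A bad set is nonempty.

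Suppose Builder has no winning strategy in $\Gamma(B,N)$. By determinacy, Opponent has one. The game is finitely branching, so the ends reached under this strategy form a compact set $F$. This set is bad, and
$$F\subseteq B\cap\bigcup_{|u|\ge N}E_u. \tag{2}$$

We claim that the complement of $D$ is not bad. Otherwise Builder does not win the game for that set with $N=0$, and we obtain a compact bad set $F_0$ disjoint from $D$. Given a compact bad set $F_N$, Builder cannot win $\Gamma(F_N,N+1)$, since repairing his plan would contradict badness. So (2) gives a compact bad set
$$F_{N+1}\subseteq F_N\cap\bigcup_{|u|>N}E_u .$$
The sets $F_N$ have a common point. It belongs to infinitely many $E_u$, and hence to $D\cap F_0$. This contradiction proves the claim.

**The approximation.** Choose $\pi\in\mathcal K$ in which no player fails on an end outside $D$. For each $n$, choose an $m$-good plan $\pi_n$ with the same states as $\pi$ up to length $n$, where $m\ge n$ and $\alpha_m\ge\gamma$. Let $x$ and $x_n$ be the outputs.

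Let $A$ be an antichain of positions of length at least $n$. Splice $\pi_{|\tau|}$ into $\pi$ at every $\tau\in A$. The conditions on plans are local, so the result is a plan, with output $x[A]$. Its stops have length at least $n$, and its claims are live on every end that meets $A$. If every end meets $A$, then (∗) and Lemma 4 give $x[A]\in S^{\alpha_n}_z$. Thus $(x,x_n)$ is an approximation.

Now suppose only that every end in $D$ meets $A$. Along an end that does not meet $A$, the states are those of $\pi$, so no player fails there. Consider a non-idle player $u$.

* If $u$ lies in a cone of $A$, or is narrow, its claim is live on all ends. Its value is $\alpha_n$-justified by (∗).
* If $u$ is wide with value 0, its value is $\alpha$-justified by (P4).
* Otherwise $u$ is wide, has value 1, and lies outside the cones of $A$. Each $\tau\in A$ extending $u$ is longer than $u$, so $\pi_{|\tau|}$ gives $u$ no stops. Hence its claim is $\Theta_u$. This tree is clear, and the claim is live on every end in $E_u$. So the value is $\alpha$-justified by (P3).

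Lemma 4 now gives $x[A]\in S_z^{\min(\alpha,\alpha_n)}$. ∎

**Lemma 9.** *For every $\alpha\le\lambda$, every non-idle node $w$ has a policy of rank $\alpha$.*

*Proof.* Lemma 7 gives a pair $(\Theta,V)$ satisfying (P1) and (P2). If $w$ is checked, this is a narrow policy of every rank. If $\alpha=0$, then (P3) and (P4) hold vacuously. We treat unchecked nodes by induction on $\alpha$.

*Successor step.* Let $\alpha<\lambda$. Apply Lemma 8 to $w$, using policies of rank $\alpha$ for its children, and taking $\gamma$ large enough that all $W(x_n)$ are finite and nonempty. Here $D=E^{\alpha+1}_w$. Define $(\Theta,V)$ by Lemma 7, and fix $n$ with $\alpha_n\ge\alpha$.

Assume the hypothesis of (P3) for rank $\alpha+1$. Let $A$ consist of the minimal positions of length at least $n$ that either lie outside $\Theta$ or have $V_\tau$ clear. Every end in $D$ meets $A$, so $x[A]\in S^\alpha_w$. Its window is clear by (1). Hence 1 is $(\alpha+1)$-justified.

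For (P4), suppose $\Theta$ has a branch $y\notin D$. Let $A$ consist of the minimal positions of length at least $n$ that are not prefixes of $y$. Again $x[A]\in S^\alpha_w$. Its window has $y$ as a branch, so 0 is $(\alpha+1)$-justified for every $t$.

*Limit step.* Let $\beta_k$ increase to $\alpha$, and take policies $(\Theta^k,V^k)$ of rank $\beta_k$. If one of them is narrow, it is a policy of rank $\alpha$. Otherwise all are wide, and we put
$$\Theta=\bigcup_k\Theta^k,\qquad V_\tau=\bigcup\{V^k_\tau : k\le|\tau|,\ \tau\in\Theta^k\}.$$
Each $V_\tau$ is finite. Property (P1) is inherited from the given policies, and (P2) follows from the policy with $k=0$. The hypothesis of (P3) implies the corresponding hypothesis for every $k$, so 1 is $\beta_k$-justified for every $k$, and hence $\alpha$-justified. Finally, 0 is always $\beta_k$-justified for every $k$, which gives (P4). ∎

## 5 Results

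We can now determine exactly when the graphs of Section 3 have kernels hereditarily.

**Theorem 10.** *Let $T$ be a tree on $2\times\omega$.*

1. *If $T_y$ is well-founded for some $y$, then an induced subgraph of $G_T$ has no kernel.*
2. *Otherwise every subgraph of $G_T$ has a kernel.*

*Proof.* Part 1 is Proposition 3. For part 2, fix a subgraph $H$. By Lemma 6(3), it suffices to show that $S^\alpha_z\ne\emptyset$ for all nodes $z$ and all countable $\alpha$. We use induction. The case $\alpha=0$ is trivial, and the successor case is Lemma 6(1). At a limit $\lambda$, it suffices by Lemma 6(2) to consider a base $z$.

We claim that no end $y$ lies in $E^\lambda_{zu}$ for infinitely many $u$. Suppose one does, and let $f$ be an infinite path in $T_y$. Choose $v_1$ with $|v_1|\ge f(0)$ and $y\in E^\lambda_{zv_1}$.

Suppose we have chosen prefixes $v_1,\dots,v_k$ of $y$ with $|v_{i+1}|\ge f(i)$ for all $i<k$, and that $y\in E^\beta_w$ for $w=zv_1\cdots v_k$. The initial segments of $f$ show successively that $zv_1,\dots,w$ are unchecked. Hence there is $\beta'<\beta$ such that $y\in E^{\beta'}_{wv}$ for infinitely many $v$. Choose one of these with $|v|\geq f(k)$ as $v_{k+1}$. Continuing gives an infinite descending sequence of ordinals, which proves the claim.

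By Lemma 9, we may apply Lemma 8 to $z$ with $\alpha=\lambda$. By the claim, $D$ is empty. Taking $A=\emptyset$ gives $x\in S^{\alpha_n}_z$ for every $n$. By Lemma 4, $x\in S^\lambda_z$. ∎

**Theorem 11.** *Each of the following classes is $\Pi^1_2$-complete under continuous reductions:*

1. *the hereditarily consistent countable ground programs;*
2. *the super-coherent countable ground programs;*
3. *the countable acyclic digraphs all of whose subgraphs have kernels;*
4. *the kernel-perfect countable acyclic digraphs.*

*In (1) and (2), hardness holds for programs with acyclic dependency graphs in which every body is one negative literal. For each class, the set of indices of its computable members is complete for lightface $\Pi^1_2$.*

*Proof.* Being a stable model, or a kernel, is an arithmetical condition. Each class is therefore defined by a universal set quantifier followed by an existential one and an arithmetical condition. So each is $\Pi^1_2$.

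For hardness, write the complement of a given $\Pi^1_2$ set in normal form. By Theorem 10, the map $a\mapsto G_{T^a}$ reduces the given set to both (3) and (4). Proposition 1 transfers these reductions to (1) and (2). The construction is computable in $T$, which gives the statement about indices. ∎

A *$\Sigma^1_2$ condition* asserts that there is a countable object that, together with the program, passes a $\Pi^1_1$ test. Such a test may require relations to be well-founded or countable patterns to be absent. Examples are the existence of a signing, the existence of a suitable level mapping into a countable ordinal, and order-consistency. Countable conjunctions and disjunctions of $\Sigma^1_2$ conditions are again $\Sigma^1_2$.

**Corollary 12.** *Let $\mathcal C$ be a $\Sigma^1_2$ condition on countable ground programs that implies the existence of a stable model and is preserved by thinning. Then some hereditarily consistent program, with an acyclic dependency graph and one negative literal in each body, does not satisfy $\mathcal C$. If $\mathcal C$ is lightface $\Sigma^1_2$, this program can be taken computable.*

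*Proof.* The condition implies hereditary consistency. If it held for every hereditarily consistent program $P_{G_T}$, the reduction in Theorem 11 would show that every $\Pi^1_2$ set is $\Sigma^1_2$, which is false. The same argument with indices gives the last assertion. ∎

Thus the sequence of conditions that begins with stratification and signings can always be weakened further, but no condition of the same logical form completes it. The same argument shows that no $\Sigma^1_2$ extension of Richardson's theorem characterizes the kernel-perfect countable acyclic digraphs.

We leave open whether the countable graphs on which every choice of clauses is consistent also form a $\Pi^1_2$-complete class. Our proof uses the fact that a cell combines different branches of its window by disjunction. Deleting edges preserves this property, but replacing clauses arbitrarily does not.
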